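# The $p$-Laplacian Suffers from the Curse of Dimensionality for Every $p\neq 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Poisson equation on the $d$-dimensional cube, a dimension-independent number of evaluations of the right-hand side suffices to compute the minimal energy and to evaluate the solution. We prove that this fails for the $p$-Laplacian for every $p\in(1,\infty)\setminus\{2\}$. For right-hand sides with $k$ bounded derivatives, large $d$ and $\varepsilon\le d^{-Ck}$, the randomized query complexity of computing the minimal energy to accuracy $\varepsilon$ is $\varepsilon^{-\Theta(d/k)}$. Up to a constant in the exponent, this is the cost of a uniform grid. For parametric problems, the same lower bound holds for the size of neural networks that approximate the solution in $L^1$. The networks may have any depth, may use the right-hand side as a gate, and may have optimally chosen weights. The results are unconditional.

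## 1 Introduction

Many proofs that neural networks overcome the curse of dimensionality for a partial differential equation (PDE) have two steps. A Monte Carlo method evaluates the solution using few evaluations of the data, and its random choices are then frozen into a network. This works for the Poisson equation (Grohs & Herrmann, 2022) and for semilinear heat equations (Hutzenthaler et al., 2020). It does not require high regularity of the solution.

The paper *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs*, cited below as [BCD], treats the parametric $p$-Laplace equation; see also Kaltenbach & Zeinhofer (2022). It proves a Céa estimate for arbitrary ansatz classes. Dimension-independent rates follow if the solution has a number of derivatives proportional to the dimension, or has Barron regularity. These are hypotheses on the unknown solution, and for $p\ne2$ smooth data do not give smooth solutions.

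This leaves a basic question open: if the right-hand side is cheap to evaluate, is the solution cheap to evaluate as well? We show that, for methods that use the data through local evaluations, the answer is yes only for $p=2$. Our contributions are the following.

- We determine, up to a constant in the exponent, how many evaluations a randomized algorithm needs to compute the minimal $p$-Dirichlet energy. For $p\ne2$ the number is exponential in $d$, although the domain is a cube, the operator has constant coefficients, and the output is one real number.
- In the parametric setting of [BCD], we show that unlimited training does not help. No surrogate of subexponential size approximates the solution, even in $L^1$ and even if it may consult the data at inference time.

## 1.1 Main Result and Related Work

Let $\Omega=(0,1)^d$ and $k\ge1$. Let $\mathcal F_d^k$ be the set of $f\in C^\infty(\overline\Omega)$ with mean zero and $|\partial_{e_1}\cdots\partial_{e_j}f|\le1$ for all $0\le j\le k$ and all unit vectors $e_1,\dots,e_j$. We consider
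$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\quad\text{in }\Omega$$
with homogeneous Neumann boundary conditions, and its minimal energy
$$e_p(f):=\min_{v\in W^{1,p}(\Omega)}\int_\Omega\Big(\frac1p|\nabla v|^p-fv\Big)\,\mathrm dx .$$

A *query* at a point returns the germ of $f$ there, in particular its value and all its derivatives. Let $n_p(\varepsilon,d,k)$ be the least number of queries with which an adaptive randomized algorithm can, for every $f\in\mathcal F^k_d$, compute $e_p(f)$ to accuracy $\varepsilon$ with probability at least $2/3$. All other computation is free.

**Theorem 1.** *For every $p\in(1,\infty)\setminus\{2\}$ there is $C_p>0$ such that, whenever*
$$k\ge1,\qquad d\ge C_pk,\qquad 0<\varepsilon\le d^{-C_pk},\tag{1}$$
*we have*
$$\varepsilon^{-d/(C_pk)}\le n_p(\varepsilon,d,k)\le\varepsilon^{-2d/k}.$$
*In contrast, $n_2(\varepsilon,d,k)=O(\varepsilon^{-2}\log^2\varepsilon^{-1})$ uniformly in $d$ and $k$.*

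For the parametric problem let $\mathcal P=(0,1)^d$. Let $\boldsymbol{\mathcal F}^k_d$ consist of the smooth functions $\boldsymbol f(\tau,x)$ that have mean zero in $x$ and satisfy the same derivative bounds in all $2d$ variables. Let $\boldsymbol u^*(\tau,\cdot)$ be the mean-free solution with right-hand side $\boldsymbol f(\tau,\cdot)$. We measure errors by
$$\operatorname{err}(\boldsymbol v):=\int_{\mathcal P}\inf_{c\in\mathbb R}\|\boldsymbol v(\tau,\cdot)-\boldsymbol u^*(\tau,\cdot)-c\|_{L^1(\Omega)}\,\mathrm d\tau .$$

A *scheme of size $W$* is a deterministic procedure that receives a string $\omega\in\{0,1\}^W$ and a point $(\tau,x)$, makes at most $W$ queries to $\boldsymbol f$, and returns a number $\boldsymbol v_{\omega,\boldsymbol f}(\tau,x)$. The string represents the result of training and may depend on $\boldsymbol f$ in any way.

An *$\boldsymbol f$-network of size $W$* is an acyclic network with at most $W$ gates, an affine output, and weights of modulus at most $2^W$. Each gate applies either the ReLU or $\boldsymbol f$ to affine combinations of the inputs and earlier gates. Arguments of $\boldsymbol f$ are first projected onto the closed cube.

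**Theorem 2.** *Let $p\in(1,\infty)\setminus\{2\}$. If $C_p$ is large enough, (1) holds and $W\le\varepsilon^{-d/(C_pk)}$, then:*

*(i) For every scheme of size $W$ there is $\boldsymbol f\in\boldsymbol{\mathcal F}^k_d$ with $\operatorname{err}(\boldsymbol v_{\omega,\boldsymbol f})>\varepsilon$ for all $\omega$.*

*(ii) There is $\boldsymbol f\in\boldsymbol{\mathcal F}^k_d$ such that every $\boldsymbol f$-network of size $W$ has error greater than $\varepsilon$.*

*For $p=2$, every $\boldsymbol f\in\boldsymbol{\mathcal F}^k_d$ admits an $\boldsymbol f$-network of size $O(d\varepsilon^{-2}\log^2\varepsilon^{-1})$ with error at most $\varepsilon$.*

**Consequences for Energy-Based Methods.** By (2) below, $\operatorname{err}(\boldsymbol v)\le C\|\nabla_x\boldsymbol v-\nabla_x\boldsymbol u^*\|_{L^p}$. Thus Theorem 2 also bounds from below the error studied in [BCD]. Theorem 1 covers the Deep Ritz Method, physics-informed networks and nonlinear Monte Carlo methods, with any sampling strategy and any optimizer. For $p\ne2$, a dimension-independent algebraic rate on $\mathcal F_d^k$ requires $k$ to be of order $d$. For $p=2$ no smoothness is required.

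**Scope of the Results.** The accuracy has to decrease with $d$, since for fixed $\varepsilon$ the complexity is polynomial in $d$ (Appendix B). Our hard right-hand sides are not themselves small networks. We therefore make no claim about Barron data, or about methods that inspect the weights of a network representing $f$.

**Related Work.** Heinrich (2006) determined the randomized complexity of linear elliptic problems in fixed dimension. Monte Carlo methods of polynomial cost exist for semilinear elliptic equations (Beck et al., 2020) and for gradient-dependent semilinear heat equations (Beretti et al., 2026). Theorem 1 shows that such results cannot extend to the $p$-Laplacian.

Marwah et al. (2023) obtain Barron norm bounds for uniformly convex energies under a composition hypothesis, which excludes the degenerate and singular energies considered here. Hu et al. (2026) and Choi et al. (2026) give error analyses of neural $p$-Laplace solvers. Earlier negative results concern particular methods, such as multilevel Picard iterations for a Hamilton–Jacobi–Bellman equation (Hutzenthaler & Nguyen, 2025) or shallow networks (Rezaei & Wojtowytsch, 2026). We know of no earlier superpolynomial lower bound for the $p$-Dirichlet energy that holds for all randomized algorithms.

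The closest work in technique is the lower bound for local matching algorithms of Behnezhad et al. (2023), which hides the layers of a random graph from an algorithm that explores trees. We also use the following ideas:

- backward exploration of random updates (Propp & Wilson, 1996; Lubetzky & Sly, 2016);
- coordinate-by-coordinate routing (Valiant & Brebner, 1981);
- one-sided comparison of transcripts (Patarin, 2008);
- network approximation of high-contrast media (Borcea & Papanicolaou, 1998);
- removal of advice by repetition (Impagliazzo & Kabanets, 2010; Chung et al., 2020).

The versions we need are proved below.

**Notation.** We write $p'=p/(p-1)$ and $[n]=\{1,\dots,n\}$. The constants $c,C>0$ depend only on $p$. All procedures are assumed measurable. We use the Poincaré inequality
$$\Big\|v-\int_\Omega v\Big\|_{L^p(\Omega)}\le C\|\nabla v\|_{L^p(\Omega)},\tag{2}$$
whose constant does not depend on $d$. It follows from its Gaussian counterpart (Pisier, 1986) by composing each coordinate with the normal distribution function.

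## 2 Proof of the Main Result

This section proves the lower bounds from three statements whose proofs are in Appendix A. The upper bounds are in Appendix B.

Fix $p\ne2$. Let $d\ge C$, $k\le d$ and $m:=d-2$, and let $L\ge d^C$ be an even integer, with $C$ sufficiently large. A *power of $L$* means $L^j$ with an integer $j$ depending only on $p$. Put
$$\gamma:=\frac12\Big|\frac12-\frac1p\Big|,\qquad \eta:=L^{-1-p/2}.$$

The construction rests on the following observation. A random step of size $1/L$ costs $p$-energy $L^{-p}$, and repeated steps randomize a variable at rate $L^{-2}$. A jump of size one, made with probability $\eta$, costs energy $\eta$ and acts at rate $\eta$. For $p\neq 2$, the number $\eta$ lies strictly between $L^{-p}$ and $L^{-2}$. So one mechanism can govern the energy while the other governs what an algorithm observes.

### 2.1 Proof in the Non-Parametric Setting

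Let $P$ be a symmetric stochastic matrix on a finite set $S$. For $\psi:S^2\to\mathbb R$ write
$$\|\psi\|_{q,P}^q:=|S|^{-1}\sum_{s,s'}P(s,s')|\psi(s,s')|^q.$$
In the *forest game* for $P$ and a function $g:S\to\mathbb R$, a player adaptively creates nodes. A new node is either a root with a uniformly random state, or a child of an existing node. A child of a node with state $s$ receives a state drawn from $P(s,\cdot)$. The player sees only the value of $g$ at each state.

**Proposition 3** (Two Markov Chains). *There are a set $S$ with $|S|\le L^{2m}$, symmetric stochastic matrices $P_0,P_1$ on $S$, functions $g:S\to[-1,1]$ and $h:S\to\mathbb R$, an antisymmetric function $\phi:S^2\to\mathbb R$, and $\beta\ge1$, such that $|h|,|\phi|,\beta\le L^C$ and:*

*(i) $|S|^{-1}\sum_s g(s)h(s)=1$ and $\|h(s)-h(s')\|_{p,P_0}\le1/\lambda$, where $\lambda:=\beta L^\gamma$.*

*(ii) $\sum_{s'}P_1(s,s')\phi(s,s')=g(s)$ for all $s$, and $\|\phi\|_{p',P_1}\le\beta$.*

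*(iii) For any player creating at most $n$ nodes, the observations under $P_0$ and $P_1$ have total variation distance at most $n^2L^{-\gamma m}$.*

We turn these chains into random graphs. Let $H$ be a power of $L$ that bounds $|h|$, $|\phi|$ and $\lambda$. Choose positive powers $B,\Delta$ of $L$, fixing their ratio first, such that
$$\Delta/B\ge H^{2p},\qquad \Delta^{1/2}\ge(\Delta/B)^{p'-1}H^{p'}.\tag{3}$$
Set
$$M:=L^8,\qquad N:=M^m,\qquad A:=2mM\Delta^3,\qquad\rho:=\Delta/(AN).$$
Since $d\ge C$, we have $|S|,\Delta\le N^{1/4}$.

For $\iota\in\{0,1\}$, the *random graph of type $\iota$* is defined as follows. Its vertex set $V$ consists of a left and a right copy of $[M]^m$. The vertices have independent uniform states $s_x\in S$. Let $K:=|S|P_\iota$. For a left vertex $x$, a right vertex $y$ and a *lane* $a\in[A]$, the number of edges labelled $(x,y,a)$ is Poisson with mean $\rho K(s_x,s_y)$. Given the states, these numbers are independent.

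An edge $(x,y,a)$ *uses* the $m$ *lines*
$$\{(i,a,y_1,\dots,y_{i-1},r,x_{i+1},\dots,x_m):r\in[M]\}\subset\mathbb Z^d,\qquad i\in[m].\tag{4}$$
A *graph query* either names a vertex $x$ and returns $g(s_x)$, or names a line and returns all edges using it, with the values of $g$ at their endpoints.

**Lemma 4** (Indistinguishability). *For a randomized procedure making at most $L^{\gamma m/4}$ graph queries, the output distributions under the two types have total variation distance at most $0.01$.*

The $p$-Dirichlet energy, however, separates the types.

**Proposition 5** (From Graphs to Right-Hand Sides). *There are a deterministic number $\sigma\ge L^{-C_1k}$, with $C_1=C_1(p)$, and a rule, not depending on $\iota$, that assigns to each graph with its states a function $f\in\mathcal F^k_d$ and a number $\alpha$, such that:*

*(i) A query to $f$ can be answered with one graph query. The number $\alpha$ is the mean of a $[0,1]$-valued random variable that can be sampled with one graph query.*

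*(ii) For type $0$, we have $-e_p(f)-\alpha\ge9\sigma$ with probability at least $0.99$. For type $1$, we have $-e_p(f)-\alpha\le2\sigma$ with probability at least $0.99$.*

*Proof of the lower bound in Theorem 1.* Let $L$ be the largest even integer with $L^{(C_1+1)k}\le1/\varepsilon$. If $C_p$ is large, then $L\ge d^C$ and
$$\varepsilon\le\sigma/L,\qquad 1/\varepsilon\le L^{2(C_1+1)k}.\tag{5}$$
Consider an algorithm with $n$ queries. The median of a bounded number of runs gives $e_p(f)$ to accuracy $\sigma$ with probability at least $0.99$. By Chebyshev's inequality, $\lceil100\sigma^{-2}\rceil$ graph queries do the same for $\alpha$. Comparing the resulting estimate of $-e_p(f)-\alpha$ with $5\sigma$ identifies the type with probability at least $0.97$. Lemma 4 therefore gives
$$Cn+CL^{2C_1k}>L^{\gamma m/4}.$$
As $d\ge C_pk$, it follows that $n\ge L^{\gamma d/10}$. Together with (5), this proves the claim. $\square$

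### 2.2 Proof in the Parametric Setting

We place many independent instances in the parameter space, so that a short string cannot describe most of them.

*Proof of Theorem 2(i).* Divide $\mathcal P$ into $L^d$ congruent cubes. For the $i$-th cube choose a smooth cutoff $\chi_i$, supported in its interior, that equals one on a concentric cube $\mathcal P_i$ of half the volume. Its derivatives of order at most $k$ can be taken bounded by $L^{Ck}$.

Draw independent fair bits $\iota_i$ and independent graphs of these types. Let $f_i,\alpha_i$ be given by Proposition 5. For a suitable $\kappa'=L^{-Ck}$,
$$\boldsymbol f(\tau,x):=\kappa'\sum_i\chi_i(\tau)f_i(x)$$
belongs to $\boldsymbol{\mathcal F}^k_d$. Since $e_p(\kappa'f)=(\kappa')^{p'}e_p(f)$, we multiply $\sigma$ and all $\alpha_i$ by $(\kappa')^{p'}$ and enlarge $C_1$ accordingly. We then choose $L$ as in (5).

Suppose that a scheme of size $W\geq1$ has, for every $\boldsymbol f$, a *good* string $\omega$ with error at most $\varepsilon$.

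*A test for one bit.* Given any $\omega$, put $\boldsymbol v=\boldsymbol v_{\omega,\boldsymbol f}$. Draw a uniform index $i$, a uniform $\tau\in\mathcal P_i$ and independent uniform points $x_j,x_j'\in\Omega$. Compute
$$\frac1{p'n_0}\sum_{j=1}^{n_0}\boldsymbol f(\tau,x_j)\big(\boldsymbol v(\tau,x_j)-\boldsymbol v(\tau,x_j')\big).\tag{6}$$
Subtract an estimate of $\alpha_i$, and guess $\iota_i$ by comparison with $5\sigma$.

With $\boldsymbol u^*$ in place of $\boldsymbol v$, the conditional mean of (6) is
$$\frac1{p'}\int_\Omega\boldsymbol f\boldsymbol u^*\,\mathrm dx=-e_p(\boldsymbol f(\tau,\cdot)).$$
The summands then have bounded $p$-th moments by (2). Truncating them at $n_0^{1/4}$ shows that the mean absolute sampling error is at most $Cn_0^{-c}$. This is at most $\sigma/L$ for a suitable $n_0=L^{Ck}$.

If $\omega$ is good, replacing $\boldsymbol u^*$ by $\boldsymbol v$ changes (6) by at most $4\varepsilon\le4\sigma/L$ in mean absolute value. By Markov's inequality and Proposition 5, the test with a good string succeeds with probability at least $0.97$, averaged also over the graphs. It makes at most $Q:=L^{Ck}W$ graph queries. By (1) and (5), $Q\le L^{\gamma m/4}$ if $C_p$ is large.

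*Removing the string.* Choose $\omega$ uniformly at random, and run the test $2W$ times with this string and independent coins. The string equals a fixed good string for $\boldsymbol f$ with probability $2^{-W}$. By Jensen's inequality, all runs succeed with probability at least $2^{-W}0.97^{2W}$.

On the other hand, before a run, condition on $\omega$, on the earlier runs, and on all graphs and bits that they selected or queried. The remaining graphs and bits keep their original product distribution. The new index is among the exposed ones with probability at most $2W(Q+1)L^{-d}\le0.01$. Otherwise Lemma 4 bounds the success probability by $0.51$, since all other graphs can be simulated. Hence all runs succeed with probability at most $0.52^{2W}$. This contradicts $0.97^2/2>0.52^2$. $\square$

*Proof of Theorem 2(ii).* We may take $W=\lfloor\varepsilon^{-d/(C_pk)}\rfloor$, so that $W\ge\lfloor1/\varepsilon\rfloor\ge d$. All gate functions are $1$-Lipschitz. By induction over the gates, changing every weight by at most $\delta\le1$ changes the output by at most $2^{CW^2}\delta$. We can therefore round each of the $O(W^3)$ weights to $O(W^2)$ bits, at the cost of an error $\varepsilon$. The rounded networks form a single scheme of size $W^6$. Apply (i) with accuracy $2\varepsilon$, after enlarging $C_p$. $\square$

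## A Proofs

### A.1 Proof of Proposition 3 for $p<2$

Let $S=[2L]$ and $g=\mathbf 1_{\{1\}}-\mathbf 1_{\{2L\}}$. With probability $\eta$, the chain $P_1$ *jumps* to a uniform state. Otherwise it makes a fair step $\pm1$, staying put if the step would leave $S$. The chain $P_0$ is the same, except that steps between $L$ and $L+1$ are also suppressed. Both matrices are symmetric.

**ad (i) and (ii).** Take $\beta=4$. Let $\phi(s,s\pm1)=\pm1/P_1(s,s\pm1)$, and $\phi=0$ on all other pairs. Then $|\phi|\le4$ and (ii) holds.

Let $h=L$ on $[L]$ and $h=-L$ elsewhere. The mean of $gh$ is one. Under $P_0$ only jumps change $h$, so
$$\beta\|h(s)-h(s')\|_{p,P_0}\le8L\eta^{1/p}=8L^{-2\gamma}\le L^{-\gamma}.$$

**ad (iii).** First consider a single tree with at most $n$ nodes and transition matrix $P_1$. Suppose its root has a prescribed state in $Z:=\{L/2+1,\dots,3L/2\}$. Call a node *hidden* if its path from the root contains no jump to $S\setminus Z$. In a modified game, report the value $0$ at every hidden node.

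A child of a hidden node fails to be hidden with probability $\eta/2$, and its state is then uniform on $S\setminus Z$. Neither fact depends on the parent's state. Hence the observations in the modified game do not depend on the root state. Moreover, given the tree and the set of hidden nodes, the moves at hidden nodes are independent. Each is a jump into $Z$ with probability at least $\eta/2$, and otherwise a fair step.

The two games agree unless some hidden node has state $1$ or $2L$. Fix a hidden node and put $r=L/(2\sqrt\eta)$. The probability that more than $r$ steps separate it from the last jump, or from the root if there is no jump, is at most $e^{-\eta r/2}$. The probability of travelling distance $L/2$ within $r$ steps is at most $2e^{-L^2/(8r)}$, by Hoeffding's maximal inequality. So the games differ with probability at most $3ne^{-L\sqrt\eta/4}$. In particular, the root states $L$ and $L+1$ give observations at distance at most $6ne^{-L\sqrt\eta/4}$.

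Now let game $i$ be the forest game in which the first $i$ nodes are generated with $P_0$ and the later ones with $P_1$. Couple games $i-1$ and $i$ up to node $i$. The states of that node either agree or are $L$ and $L+1$. Given the earlier states, the player can simulate everything outside the subtree of node $i$, so the preceding bound applies. Summing over $i$ gives distance at most
$$6n^2\exp\big(-\tfrac14L^{(2-p)/4}\big)\le n^2L^{-\gamma m},$$
because $L\ge d^C$. $\square$

### A.2 Proof of Proposition 3 for $p>2$

Let $I$ consist of $L$ equally spaced points from $-1/2$ to $1/2$. Let $S=I^{2m}$ and $g(z)=z_1-z_{2m}$. We call the coordinates of $z\in S$ *registers*.

A transition of $P_1$ chooses a uniform *position* $b\in[2m-1]$ and an independent *mark*. With probability $\eta$ the mark is "swap", and $z_b,z_{b+1}$ are exchanged. Otherwise the mark is a pair of independent fair signs, and these two registers move one place in $I$ accordingly, staying put if they would leave $I$. The chain $P_0$ is the same, except that a swap at position $m$ does nothing. Both matrices are symmetric.

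**ad (i) and (ii).** Let $z^b$ be $z$ with registers $b$ and $b+1$ exchanged. Put
$$\phi(z,z^b)=\frac{z_b-z_{b+1}}{P_1(z,z^b)}\quad\text{if }z^b\ne z,$$
and $\phi=0$ on all other pairs. The function $\phi$ is antisymmetric, and the sum in (ii) telescopes to $g$. Since $P_1(z,z^b)\ge\eta/(2m)$, we have $|\phi|\le2m/\eta$ and $\|\phi\|_{p',P_1}\le2m\eta^{-1/p}=:\beta$.

Let $h=c_0(\sum_{j\le m}z_j-\sum_{j>m}z_j)$, with $c_0$ chosen so that $gh$ has mean one. Each register has variance at least $1/12$, so $c_0\le6$. Under $P_0$, swaps preserve $h$ and the other moves change it by at most $24/L$. Thus
$$\beta\|h(s)-h(s')\|_{p,P_0}\le48mL^{-2\gamma}\le L^{-\gamma}.$$

**ad (iii).** We play the game for $P_1$. The position of each node is revealed when the node is created, but marks are read only when needed.

A *call* $(x,j)$ computes register $j$ at node $x$. It walks from $x$ towards the root and reads the marks of those nodes whose position involves register $j$. Each sign it reads defines a monotone map $I\to I$. The walk stops in one of three cases:

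1. The composition of the maps read so far is constant. The value is then known.
2. The root is reached. Its register $j$ is read.
3. A swap of $j$ with some $j'$ is read at a node $y$. The call $(\operatorname{parent}(y),j')$ supplies the missing value.

Results are stored, so no call is made twice. Creating a node $x$ triggers the calls $(x,1)$ and $(x,2m)$. The player's choices depend only on what has been read, so unread marks keep their original independent distribution.

*Each call reads at most $8L^2$ new marks in conditional expectation, not counting subsequent calls.* If consecutive signs have sum at least $L$, the trajectory starting at the bottom of $I$ reaches the top. By monotonicity, the composition is then constant. The same holds for a sum at most $-L$.

At the start of a call, divide the relevant unread marks on its path into consecutive blocks of $4L^2$. The walk can continue beyond a full block only if the block contains no swap and the sum of its signs, including interspersed signs already known, lies in $(-L,L)$. This interval contains at most $L$ possible values of the sum. Each has probability at most $(4L^2)^{-1/2}$. So each full block is passed with conditional probability at most $1/2$, which proves the assertion.

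Let $c_j\le n$ be the expected number of calls for register $j$. Let $\nu_b$ be the expected number of distinct swap marks read at position $b$. A newly read mark is a swap with probability $\eta$, so
$$\nu_b\le8L^2\eta\,(c_b+c_{b+1}).$$
For $1<j<2m$, every call for register $j$ is caused by a swap at position $j-1$ or $j$. Each swap causes at most one such call. With $q:=32L^2\eta\le L^{-\gamma}$, we obtain
$$c_j\le\nu_{j-1}+\nu_j\le q\max_{|i-j|\le1}c_i .$$
By induction, $c_j\le nq^{\min\{j-1,2m-j\}}$. Hence $\nu_m\le nq^m$.

If no swap at position $m$ is read, all computed values are also correct for $P_0$ with the same roots, positions and marks. The total variation distance is therefore at most $nq^m\le nL^{-\gamma m}$. $\square$

### A.3 Proof of Lemma 4

We may assume that the procedure is deterministic and makes $Q\le L^{\gamma m/4}$ queries. Put $n=1000Q$.

The triples $(x,y,a)$ that use a given line form a product $X\times Y\times\{a\}$ with $|X||Y|=MN$. Call a larger one of $X,Y$ the *large side*. It has at least $\sqrt N$ elements. Note that $\rho MN\le1$.

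We simulate the answers with a forest game. For a line query, sample edges on the triples not covered by earlier queries, with independent Poisson multiplicities of constant mean $\rho$. Abort if the large-side endpoint of a new edge has been seen before or is shared with another new edge. Otherwise, for each new edge, create its other endpoint as a root if that vertex is new, and create the large-side endpoint as its child. For a query to a new vertex, create a root. Abort also if more than $n$ nodes would be needed.

Each query requires at most two new nodes in expectation. The probability of aborting is therefore at most
$$0.002+Q(n+1)N^{-1/2}.$$

Fix a transcript on which the simulation does not abort. Let $R$ be the set of covered triples, $T$ the set of edges found, and $V'$ the set of vertices seen. Then $(V',T)$ is a forest. Write $K_e=K(s_x,s_y)$ for $e=(x,y,a)$. Let $\chi$ be the indicator that the states on $V'$ produce the reported values of $g$. The probabilities of the transcript in the simulation and in the true graph are, respectively,
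$$\rho^{|T|}e^{-\rho|R|}\,\mathbb E\Big[\chi\prod_{e\in T}K_e\Big]\qquad\text{and}\qquad\rho^{|T|}\,\mathbb E\Big[\chi\prod_{e\in T}K_e\;e^{-\rho\sum_{e\in R}K_e}\Big],$$
where the expectations are over independent uniform states.

Given the states on $V'$, the mean of $K_e$ is one unless both endpoints of $e$ lie in $V'$. There are at most $An^2$ such triples, and $K\le|S|$. By conditional Jensen's inequality, the true probability is at least the simulated one multiplied by
$$\exp(-\Delta n^2|S|/N)\ge1-n^2N^{-1/2}.$$

Summing over transcripts shows that, for each type, the true and simulated answers have distance at most $0.003$. By Proposition 3(iii), the two simulations have distance at most $n^2L^{-\gamma m}\le0.004$. $\square$

### A.4 Proof of Proposition 5

We first realize the graph as an electrical network in the grid
$$\Gamma:=\{-1,\dots,m+2\}\times[A+B]\times[M]^m\subset\mathbb Z^d .$$
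The first coordinate is the *layer*. Pairs of nearest neighbours are *bonds*. We orient each bond $b=(c,c')$ in the positive direction and write $\nabla_bU=U(c')-U(c)$.

All bonds between layers $-1$ and $0$, and between layers $m+1$ and $m+2$, are *resistors*. The bonds of the following subgraphs are *wires*.

- The *hub* of a left vertex $x$ is the path $\{-1\}\times[A+B]\times\{x\}$. Hubs of right vertices are the corresponding paths in layer $m+2$.
- The *ground* is the grid box $\{0,\dots,m+1\}\times\{A+1,\dots,A+B\}\times[M]^m$.
- The *cable* of an edge $(x,y,a)$ consists of its lines (4) and the bonds from $(i,a,y_{\le i},x_{>i})$ to $(i+1,a,y_{\le i},x_{>i})$ for $0\le i\le m$.

A cable is connected, and its ends $(0,a,x)$ and $(m+1,a,y)$ are joined by resistors to the hubs of $x$ and $y$. Every hub is joined to the ground by $B$ resistors. One graph query decides whether a given bond is a wire.

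Call an edge *free* if it shares no line with another edge. The cable of a free edge meets no other cable.

For $x\in V$, let $x^+$ and $x^-$ be the hub end and the ground end of its resistor in lane $A+1$. For $U:\Gamma\to\mathbb R$ define
$$\Phi(U):=\Delta\sum_{x\in V}g(s_x)\big(U(x^+)-U(x^-)\big).$$

**Lemma 6.** *Each of the following holds with probability at least $0.99$.*

*(i) For type $0$, there is $U:\Gamma\to[-H,H]$, constant along wires, with*
$$\Phi(U)\ge\Delta N,\qquad\sum_{\text{resistors}}|\nabla_bU|^p\le C\Delta N\lambda^{-p}.$$

*(ii) For type $1$, there are numbers $|\theta_b|\le L^C$, supported on wires and resistors, with*
$$\Phi(U)=\sum_b\theta_b\nabla_bU\ \text{ for all }U,\qquad\sum_{\text{resistors}}|\theta_b|^{p'}\le C\Delta N\beta^{p'}.$$

*Proof.* Let $D_x$ be the degree of $x$, and $D_x'$ the number of non-free edges at $x$. Given $s_x$, the numbers $n_{xy}$ of edges to the different opposite vertices $y$ are independent. Since $2K/N\le1$,
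$$\mathbb Ee^{D_x/\Delta}\le(1+4/N)^N\le e^4.$$
So $D_x/\Delta$ has bounded moments of each fixed order.

A triple shares a line with at most $mMN$ triples, all in its own lane. For distinct such triples, $\mathbb E[K_eK_{e'}]=1$, while $\mathbb EK_e^2\le|S|$. Counting ordered pairs of edges gives
$$\mathbb ED_x'\le AN\rho^2(mMN+|S|)\le1/\Delta .\tag{7}$$
By the Cauchy–Schwarz inequality, $\mathbb E(D_x')^2\le(\mathbb ED_x'\,\mathbb ED_x^3)^{1/2}\le C\Delta$.

**ad (i).** Put $U=h(s_x)$ on the hub of $x$. On the cable of a free edge, use the value of its left hub. At a resistor end that lies on no wire, use the value of the adjacent hub. Put $U=0$ everywhere else. By Proposition 3(i), (7) and (3), the expected resistor sum is at most
$$\Delta N\lambda^{-p}+2H^pN/\Delta+2NBH^p\le5\Delta N\lambda^{-p}.$$
The variable $\Phi(U)/\Delta=\sum_xg(s_x)h(s_x)$ has mean $2N$ and variance at most $2NH^2$. Markov's and Chebyshev's inequalities give (i).

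**ad (ii).** We construct a flow that enters at $x^+$ and leaves at $x^-$ with strength $\Delta g(s_x)$, for every $x$. Its negative is the required $\theta$.

For each free edge $(x,y,a)$, send $\phi(s_x,s_y)$ from the hub of $x$ to the hub of $y$ through its cable and two resistors. The remainder at a vertex $x\in V$ is
$$r_x:=\Delta g(s_x)-\sum_{\text{free edges }xy}\phi(s_x,s_y).$$
Send it to the ground in equal parts through the $B$ resistors. Each hub is now balanced in total. So is the ground, because $\phi$ is antisymmetric.

It remains to complete the flow inside the hubs and the ground. A vertex has at most $A$ free edges, so all remaining demands are bounded by $L^C$. On a grid box with at most $n$ points per side, a zero-sum demand bounded by $a$ can be met by a flow bounded by $2na$. Indeed, average the demand along each coordinate in turn; the $i$-th step uses only bonds in direction $i$. This completes the flow with $|\theta_b|\le L^C$.

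Given $s_x$, the sum $\sum_yn_{xy}\phi(s_x,s_y)$ has independent terms. By Proposition 3(ii), its mean is $\Delta g(s_x)$. Its variance is at most $H^2(\Delta+\Delta^2|S|/N)\le2H^2\Delta$. Removing the non-free edges changes it by at most $HD_x'$. Hence $\mathbb Er_x^2\le CH^2\Delta$. Also $|r_x|\le H(\Delta+D_x)$, so
$$\mathbb E|r_x|^{p'}\le(\mathbb Er_x^2)^{1/2}\big(\mathbb E|r_x|^{2p'-2}\big)^{1/2}\le CH^{p'}\Delta^{p'-1/2}.$$
By (3), the expected resistor sum is at most
$$2\Delta N\beta^{p'}+CNB^{1-p'}H^{p'}\Delta^{p'-1/2}\le C\Delta N\beta^{p'}.$$
Markov's inequality gives (ii). $\square$

The $p$-Laplacian has no coefficient in which to encode this network. We encode it through a background solution $u_0$ instead. Let
$$\mathcal D(a,b):=\tfrac1p|a+b|^p-\tfrac1p|a|^p-|a|^{p-2}a\cdot b\ge0 .$$
With constants depending only on $p$, one has $\mathcal D(a,b)\asymp(|a|+|b|)^{p-2}|b|^2$. This is the natural distance estimate; see Diening & Ettwein (2008) and [BCD, Lemmas 11 and 12]. We use that $\mathcal D(0,b)=|b|^p/p$ and that, for $|a|=1$,
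$$\mathcal D(a,b)\ge c|b|^2\ \text{ if }p>2,\qquad \mathcal D(a,b)\le C|b|^2\ \text{ if }p<2.\tag{8}$$
For small perturbations, a region with $|\nabla u_0|=1$ thus acts as a conductor if $p>2$ and as an insulator if $p<2$.

**Step 1: Cells and background solution.** On each coordinate axis, replace every grid coordinate of $\Gamma$ by a unit interval. Separate consecutive intervals by *walls* of length $1/d$. The two walls on the first axis that correspond to resistors have length $w$ instead, to be chosen below.

The product of these axes is a box $\mathcal B$, divided into product *cells*. Each node of $\Gamma$ corresponds to a unit cube, and each bond to the cell between two such cubes. Let $\mathcal W$ be the union of all node cells and wire cells, and $\mathcal R$ the union of the resistor cells.

Since $(1+1/d)^d\le e$, there is a power $\Theta$ of $L$, independent of $w$, such that
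$$d,\ H,\ |\theta_b|\le\Theta,\qquad|\mathcal W|\le\Theta N,\qquad|\mathcal B|\le\Theta N(1+w).$$
Choose $w$ as a power of $L$ with
$$w^{1-p}\ge\Theta^{4p+1}\ \text{ if }p>2,\qquad w\ge\Theta^{2p'+1}\ \text{ if }p<2.\tag{9}$$

The *active set* $\mathcal A$ is $\mathcal W$ if $p>2$, and $\mathcal B\setminus(\mathcal W\cup\mathcal R)$ if $p<2$. On each active cell let $u_0$ be the distance to the boundary of that cell, and let $u_0=0$ elsewhere. Then $u_0$ is Lipschitz and $|\nabla u_0|=\mathbf 1_{\mathcal A}$ almost everywhere.

For $v\in W^{1,p}(\mathcal B)$, let $\bar v:\Gamma\to\mathbb R$ record its averages over the node cells. For a bond $b=(c,c')$ whose cubes satisfy $c'=c+\ell e_i$, set
$$\psi_b(z):=e_i\int_0^\ell\mathbf 1_c(z-re_i)\,\mathrm dr .$$
This field is bounded by one, is supported on the cells of $c$, $b$ and $c'$, and satisfies $\int\psi_b\cdot\nabla v=\nabla_b\bar v$.

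Consequently $\Phi(\bar v)=\int F_\Phi\cdot\nabla v$, where $F_\Phi$ is the sum of the fields $\pm\Delta g(s_x)\psi_b$ over the resistors $b=\{x^+,x^-\}$. These fields have disjoint supports. So $F_\Phi$ is bounded by $\Delta$ and is $\Delta$-Lipschitz on each cell.

Let $t\le1/\Delta$ be a sufficiently small power of $L$, chosen after $w$. Define
$$F:=\nabla u_0+tF_\Phi,\qquad J(F):=\min_u\frac1{|\mathcal B|}\int_{\mathcal B}\Big(\frac1p|\nabla u|^p-F\cdot\nabla u\Big).$$
We have $|\nabla u_0|^{p-2}\nabla u_0=\nabla u_0$. Also $\bar u_0$ is constant, so $\Phi(\bar u_0)=0$. Substituting $u=u_0+v$ gives
$$-J(F)=\frac{|\mathcal A|}{p'|\mathcal B|}+\frac X{|\mathcal B|},\qquad X:=\sup_v\Big(t\Phi(\bar v)-\int_{\mathcal B}\mathcal D(\nabla u_0,\nabla v)\Big).\tag{10}$$

**Step 2: An upper bound for type 1.** Take $\theta$ from Lemma 6(ii) and put $\Psi=\sum_b\theta_b\psi_b$. Then $\Phi(\bar v)=\int\Psi\cdot\nabla v$. The field $\Psi$ vanishes outside $\mathcal W\cup\mathcal R$. It is bounded by $2\Theta^2$ on $\mathcal W$, and by $|\theta_b|$ on the cell of a resistor $b$, which has volume $w$.

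Apply Young's inequality pointwise in (10). The set $\mathcal R$ contributes at most $Cw\Delta N(t\beta)^{p'}$. If $p>2$, the set $\mathcal W$ contributes at most $Ct^2\Theta^5N$ by (8). If $p<2$, it contributes at most $Ct^{p'}\Theta^{2p'+1}N$. In the first case $p'<2$, and we require $t^{2-p'}\Theta^5\le w$. In the second case we use (9). Either way,
$$X\le Cw\Delta N(t\beta)^{p'}.\tag{11}$$

**Step 3: A lower bound for type 0.** Take $U$ from Lemma 6(i). Let $v_1$ be its tensor-product interpolant that, in each coordinate, is constant on the unit intervals and affine on the walls. Then $\bar v_1=U$ and $\nabla v_1=0$ on $\mathcal W$. On the cell of a resistor $b$, we have $|\nabla v_1|=|\nabla_bU|/w$.

All partial derivatives of $v_1$ are bounded by $2d\Theta$, except possibly $\partial_1v_1$ in the two slabs of width $w$. There, $w\,\partial_1v_1$ is a convex combination of the numbers $\nabla_bU$ over resistors $b$. Each weight has integral at most $(1+1/d)^{d-1}\le e$ over a cross-section. By Jensen's inequality,
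$$\int_{\text{slabs}}|\partial_1v_1|^p\le Cw^{1-p}\Delta N\lambda^{-p}.$$

Test (10) with $v=\xi v_1$, where $\xi:=c_1w(t\lambda^p)^{1/(p-1)}$ and $c_1=c_1(p)\le1$ is small. If $p>2$, then $\nabla v=0$ on the active set, and
$$\int\mathcal D(\nabla u_0,\nabla v)\le C\xi^pw^{1-p}\Delta N\lambda^{-p}+C\xi^p\Theta^{3p+1}N.$$
If $p<2$, then $w\ge1$ and $|\nabla v_1|\le2\Theta^3$ everywhere. Using (8) on the active set gives
$$\int\mathcal D(\nabla u_0,\nabla v)\le C\xi^pw^{1-p}\Delta N\lambda^{-p}+C\xi^2\Theta^7wN.$$
In both cases the second term is bounded by a constant times the first. For $p>2$ this follows from (9) and $\lambda\le\Theta$. For $p<2$ it holds once $t$ is so small that $\xi^{2-p}\Theta^{7+p}w^p\le1$. Therefore, for small $c_1$,
$$X\ge t\xi\Delta N(1-Cc_1^{p-1})\ge cw\Delta N(t\beta)^{p'}L^{\gamma p'}.\tag{12}$$

Put $\sigma_0:=w\Delta N(t\beta)^{p'}L^\gamma/|\mathcal B|$. This number is deterministic and at least $L^{-C}$. On the events of Lemma 6, inequalities (11) and (12) give
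$$X/|\mathcal B|\le\sigma_0\ \text{ for type }1,\qquad X/|\mathcal B|\ge10\sigma_0\ \text{ for type }0.\tag{13}$$

**Step 4: Smoothing.** Let $\delta$ be a small power of $L$. Set $F$ to zero within $\ell^\infty$-distance $2\delta$ of all cell boundaries. Then convolve $k+1$ times with a smooth product mollifier supported in $[-\frac\delta{k+1},\frac\delta{k+1}]^d$. Call the result $\tilde F$.

The field $\tilde F$ vanishes near all cell boundaries, and its restriction to a cell depends only on $F$ in that cell. Placing each derivative on a different mollifier bounds the directional derivatives of order $j\le k+1$ by $2(Cdk/\delta)^j$.

In each cell, $\nabla u_0$ is locally constant off at most $4d^2$ hyperplanes of the form $z_i=\text{const}$ or $z_i\pm z_j=\text{const}$. The points within $\ell^\infty$-distance $3\delta$ of these hyperplanes or of the cell boundary occupy a fraction at most $Cd^2\delta/\min\{w,1/d\}$ of the cell. At all other points, $|\tilde F-F|\le\sqrt d\,\delta$. Both fields are bounded by $2$. Hence the $L^{p'}$-norm of $\tilde F-F$, for the normalized measure on $\mathcal B$, is smaller than any prescribed power of $L$ if $\delta$ is a small enough power of $L$.

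By homogeneity, $J(F)=-\|F\|_*^{p'}/p'$, where $\|F\|_*$ is the supremum of the mean of $F\cdot\nabla u$ over all $u$ for which $|\nabla u|^p$ has mean at most one. This seminorm is bounded by the normalized $L^{p'}$-norm. We can therefore choose $\delta$ so that
$$|J(\tilde F)-J(F)|\le\sigma_0.\tag{14}$$

**Step 5: Passing to the unit cube.** Let $f_0=-\operatorname{div}\tilde F$. It is smooth, compactly supported in the interior of $\mathcal B$, and has mean zero.

The box $\mathcal B$ has at most three different side lengths. They are rational with numerators at most $L^C$, so they have a common integer multiple $\Lambda\le L^C$. Extend $f_0$ to $(0,\Lambda)^d$ by even reflections. This preserves the minimal energy per unit volume: one inequality follows by restricting to each reflected box, and the other by reflecting a minimizer.

For a suitable $\kappa=L^{-Ck}$, the function
$$f(z):=\kappa\Lambda f_0(\Lambda z)$$
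belongs to $\mathcal F^k_d$, and scaling gives $e_p(f)=\kappa^{p'}J(\tilde F)$. Set
$$\sigma:=\kappa^{p'}\sigma_0,\qquad\alpha:=\frac{\kappa^{p'}|\mathcal A|}{p'|\mathcal B|}.$$
Statement (ii) follows from (10), (13) and (14).

The partition into cells does not depend on the graph. On a given cell, $F$ is determined either by one value $g(s_x)$ or by whether one bond is a wire, and $f_0$ vanishes near cell boundaries. So one graph query determines the germ of $f$ at any point. Finally, $\alpha$ is the mean of $\kappa^{p'}\mathbf 1_{\mathcal A}(z)/p'$ for a uniform $z\in\mathcal B$. This proves (i). $\square$

## B Upper Bounds

**General $p$.** Since $-p'e_p(f)$ is the $p'$-th power of a dual norm of $f$, inequality (2) gives
$$|e_p(f)-e_p(\tilde f)|\le C\|f-\tilde f\|_{L^{p'}(\Omega)}\tag{15}$$
for mean-free $f,\tilde f$ bounded by $3$.

Divide $\Omega$ into $n^d$ cubes. On each, replace $f$ by its Taylor polynomial of degree $k-1$ at the centre, and then subtract the overall mean. The uniform error is at most $2(\sqrt d/n)^k$. Under (1), the choice $n=\lfloor\varepsilon^{-2/k}\rfloor$ and (15) give accuracy $\varepsilon$. This proves the upper bound in Theorem 1 for $p\ne2$.

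For fixed $\varepsilon$, polynomially many queries in $d$ suffice. The Neumann cosine modes of $f$ with frequency $|\nu|>R$ have total $L^2$-norm at most $1/(\pi R)$, and there are at most $(d+1)^{R^2}$ other modes. Estimate their coefficients by Monte Carlo, clip the resulting function to $[-1,1]$, and subtract its mean. Interpolation between $L^2$ and $L^\infty$, together with (15), gives accuracy $\varepsilon$ for some $R$ independent of $d$.

**The case $p=2$.** Let $\mathsf R(y)_i=\operatorname{dist}(y_i,2\mathbb Z)$, and let $Z$ be a standard Gaussian vector. The Neumann heat semigroup gives
$$u(x)=\int_0^\infty\mathbb Ef\big(\mathsf R(x+\sqrt{2t}\,Z)\big)\,\mathrm dt .$$
Truncating at $T=\log(2/\varepsilon)$ causes an $L^2$-error of at most $e^{-\pi^2T}\le\varepsilon/2$. Since $e_2(f)=-\frac12\int fu$, the energy is within $\varepsilon/2$ of the mean of
$$-\tfrac T2f(x)\,f\big(\mathsf R(x+\sqrt{2t}\,Z)\big),$$
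with $x\in\Omega$ and $t\in(0,T)$ uniform. This variable is bounded by $T/2$, so $O(T^2\varepsilon^{-2})$ samples suffice. This completes the proof of Theorem 1.

In the parametric case, take independent copies $(t_j,Z_j)$ and set
$$\boldsymbol v(\tau,x)=\frac Tn\sum_{j=1}^n\boldsymbol f\big(\tau,\mathsf R(x+\sqrt{2t_j}\,Z_j)\big).$$
Its expected $L^2$-error is at most $T/\sqrt n+\varepsilon/2$. For $n=\lceil4T^2\varepsilon^{-2}\rceil$, some realization therefore has error at most $\varepsilon$. For fixed $y$, the map $x_i\mapsto\operatorname{dist}(x_i+y,2\mathbb Z)$ is piecewise affine on $[0,1]$ with at most one interior kink, so it needs one ReLU. Thus $\boldsymbol v$ is an $\boldsymbol f$-network with $O(dn)$ gates. This completes the proof of Theorem 2. $\square$
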